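# Minimal Hypergraphs of the High-Order Boltzmann Machine from Bayesian Networks and Product Formulas

Claude

*Autonomous unpublished manuscript*

***Abstract*— The connections of a high-order Boltzmann machine can be fixed from the conditional independences of a positive distribution on $N$ binary variables. Albizuri, d'Anjou, Graña, and Larrañaga proved that the intersection hypergraph of the $N!$ Bayesian networks is contained in the hypergraph of the Markov network. They obtained this containment with $O(N^2)$ networks, and asked how to select networks that give the whole intersection. We strengthen their theorem in two directions. First, we determine how many networks are needed in the worst case. The containment takes exactly $\lfloor N/2\rfloor$. The intersection up to order $k$ takes $\Theta(N^k)$ for fixed $k\ge3$, and $\binom Nk^{1-o(1)}$ throughout the range $3\le k\le N/2$. We give a procedure that attains the whole intersection with at most $\binom N{\lfloor N/2\rfloor}$ networks, and prove that $2^{N-o(N)}$ can be necessary. Second, from the same independences we construct a hypergraph that represents the distribution and is always contained in the intersection. It can have at most $N^5$ connections when the intersection has at least $2^{N-2}-1$.**

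***Index Terms*— Bayesian networks, Boltzmann machines, chordality, conditional independence, imsets, log-linear models.**

## I. Introduction

The high-order Boltzmann machine (HOBM) [16] models a distribution on $N$ binary variables by the normalized exponential of a polynomial. Each monomial is a connection among units. The set of connections, called the hypergraph, must be chosen before the weights are learned. It should be small and still represent the distribution exactly.

Albizuri *et al.* [1] derive the hypergraph from conditional independences supplied by an expert, using independence maps (see [11] and [14] for background). The Markov network gives one hypergraph, and each ordering of the variables gives a Bayesian network with a hypergraph of its own. Their main theorem states that the intersection of the latter is contained in the former. The proof uses $q+1$ Bayesian networks, where $q$ is the number of edges added to triangulate the Markov network. Two questions are left open in [1]: how to select networks that attain the intersection of all $N!$, and when those $q+1$ networks attain it. We know of no later answer to either.

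Our first aim is to find how many networks are needed. The containment of [1] amounts to reproducing the intersection hypergraph up to order two, and we will treat every order $k$. For $k=2$ the worst-case number is $\lfloor N/2\rfloor$. For $3\le k\le N/2$ we will show that $\binom Nk$ networks suffice and that $\binom Nk^{1-o(1)}$ can be necessary. For the whole intersection the number is $2^{N-o(N)}$. The procedure behind the upper bound also gives an exact criterion for the second question, and we will prove that any such criterion requires exponentially many questions to the expert.

Our second aim is to go below the intersection hypergraph, the smallest one considered in [1]. We will construct a hypergraph contained in it, and show that the number of connections can fall from exponential to polynomial.

Several earlier ideas enter this study. The case $k=2$ is a short application of the chordality of a graph, studied by Cozzens and Roberts [4], McKee and Scheinerman [13], and Chaniotis *et al.* [3]. Verma [18] showed by counting that a general dependency model has no compact representation by graphs, and Geiger *et al.* [7] showed that testing a network with hidden variables takes exponentially many independence evaluations. Those results concern whole independence models, whereas only one hypergraph has to be reproduced here. Our smaller hypergraph uses the elementary imsets and product formulas of Studený [17], which were developed for mixed graphs in [2] and [9]. Other borrowed devices are credited where they appear.

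Section II fixes the notation and recalls the results of [1]. Section III gives the upper bounds. Section IV provides distributions with prescribed independences, from which Section V derives the lower bounds. Section VI introduces the smaller hypergraph, and Section VII concludes.

## II. Hypergraphs from Conditional Independences

Let $U$ be a set of $N\ge2$ binary variables. We write $x_i\in\{0,1\}$ for the value of variable $i$, and put $s_i=1-2x_i$ and $s_A=\prod_{i\in A}s_i$. All distributions in this paper are positive.

A *connection* is a nonempty set $\lambda\subseteq U$, and its *order* is $|\lambda|$. A *hypergraph* is a set of connections. Every distribution has a unique expansion

$$\ln P(\mathbf x)=\text{const}+\sum_\lambda w_\lambda\prod_{i\in\lambda}x_i .$$

The HOBM with hypergraph $L$ represents $P$ exactly when $w_\lambda=0$ for all $\lambda\notin L$. We call $L$ *valid* for $P$ if it represents every distribution that satisfies all the conditional independences of $P$.

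The hypergraph *generated* by a family of sets consists of their nonempty subsets. By uniqueness of the expansion, a product of positive functions is represented by the hypergraph generated by their argument sets.

For $S\subseteq U$, let $G_S$ be the Markov network of the marginal $P_S$. Thus two vertices $i,j\in S$ are nonadjacent in $G_S$ if and only if $i\perp\!\!\!\perp j\mid S-\{i,j\}$. These graphs determine all the independences, because [17, Lemma 2.2]

$$A\perp\!\!\!\perp B\mid C\iff i\perp\!\!\!\perp j\mid D\ \text{ for all } i\in A,\ j\in B,\ C\subseteq D\subseteq (A\cup B\cup C)-\{i,j\}.\tag{1}$$

As in [1], $G_0=G_U$ is the Markov network of $P$, and $L_G$ is the hypergraph generated by the cliques of a graph $G$.

We list an ordering from its last variable to its first, as an *elimination sequence* $\sigma=(v_1,\dots,v_N)$, and put $S_r=\{v_r,\dots,v_N\}$. In the corresponding Bayesian network, the parents of $v_r$ form its Markov boundary within $S_r$. For a positive distribution this is the set $F_r$ of neighbors of $v_r$ in $G_{S_r}$ [14, Ch. 3]. The hypergraph $L_\sigma$ of the network is generated by the *families* $F_r\cup\{v_r\}$. The *intersection hypergraph* is

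$$L_\cap=\bigcap_\sigma L_\sigma .$$

*Theorem 1 (Albizuri et al. [1, Theorems 3–5]):*

1) For every chordal graph $G^*$ containing $G_0$, there is a $\sigma$ with $L_\sigma\subseteq L_{G^*}$.
2) $L_\cap\subseteq L_{G_0}$. If adding $q$ edges makes $G_0$ chordal, then $q+1$ networks already have their intersection in $L_{G_0}$.
3) Every edge of $G_0$ belongs to $L_\cap$.

We call a nonempty set of Bayesian networks *$k$-sufficient* if the intersection of their hypergraphs has the same connections of order at most $k$ as $L_\cap$. Let $\beta_k(P)$ be the least size of such a set, and let $\beta(N,k)$ be its maximum over all $P$ on $N$ variables.

By Theorem 1, the pairs in $L_\cap$ are exactly the edges of $G_0$. Intersection hypergraphs are closed under taking nonempty subsets. Hence a set of networks is 2-sufficient if and only if its intersection is contained in $L_{G_0}$. In this notation, the procedure of [1] shows that $\beta_2(P)\le q+1$, and the first open question asks for an $N$-sufficient set.

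## III. Selecting the Bayesian Networks

### A. Containment in the Markov Network Hypergraph

The *chordality* $\operatorname{chor}(G)$ is the least positive number of chordal graphs, on the vertices of $G$, whose intersection is $G$.

*Proposition 2:* Every distribution satisfies $\beta_2(P)\le\operatorname{chor}(G_0)$. Every graph is the Markov network of a distribution for which equality holds.

The inequality follows by applying part 1) of Theorem 1 to each chordal graph of an optimal representation. Appendix A proves the second statement.

We recall the standard bounds on chordality [4], [13]. If $I$ is an independent set of $G$, then making $U-I$ complete gives a chordal graph that keeps every nonedge meeting $I$. We may let $I$ run over the classes of a proper coloring, or over the pairs of a maximal matching in the complement of $G$. This gives

$$\beta_2(P)\le\min\{\chi(G_0),\lfloor N/2\rfloor\},$$

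where $\chi$ is the chromatic number. For instance, two networks suffice when $G_0=K_{m,m}$, although $q\ge\binom m2$.

In the complete graph minus a maximum matching, any two missing edges span a chordless four-cycle. Its chordality is therefore $\lfloor N/2\rfloor$, and

$$\beta(N,2)=\lfloor N/2\rfloor.\tag{2}$$

### B. Attaining the Intersection Hypergraph

We say that $\sigma$ *excludes* $\lambda$ if $\lambda\notin L_\sigma$. The next lemma is a combinatorial counterpart of the collapsibility of log-linear parameters (compare [6, Lemma 2.9]).

*Lemma 3:* Let $v_t$ be the first term of $\sigma$ that lies in $\lambda$. Then $\sigma$ excludes $\lambda$ if and only if every $v_r$ with $r\le t$ is nonadjacent in $G_{S_r}$ to some vertex of $\lambda-\{v_r\}$.

We call such a vertex a *witness* for $v_r$.

*Proof:* For $r>t$, the family of $v_r$ omits $v_t$, so it does not contain $\lambda$. For $r\le t$ we have $\lambda\subseteq S_r$, and the family fails to contain $\lambda$ exactly when there is a witness. $\square$

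The condition at step $r$ depends on the preceding terms only through the set $S_r$. We can therefore search over sets instead of orderings, as is done in exact structure learning [10].

1) Obtain all the graphs $G_S$. This takes $\binom N2 2^{N-2}$ questions to the expert.
2) For each $\lambda$ of order at most $k$, form a directed graph on the supersets of $\lambda$. It has an arrow from $S$ to $S-\{v\}$ whenever $v\in S-\lambda$ is nonadjacent in $G_S$ to a vertex of $\lambda$.
3) Search for a path from $U$ to a set $S$ such that $\lambda$ is not complete in $G_S$.
4) For each inclusion-minimal $\lambda$ whose search succeeds, keep one sequence. It begins with the vertices removed along the path, continues with an end of a nonadjacent pair of $\lambda$, and is completed arbitrarily. If no search succeeds, keep any one sequence.

By Lemma 3, the search succeeds exactly when $\lambda\notin L_\cap$. A sequence that excludes $\lambda$ also excludes its supersets, so the networks kept are $k$-sufficient.

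The minimal sets in step 4) form an antichain, and hence satisfy Lubell's inequality $\sum_\lambda\binom N{|\lambda|}^{-1}\le1$ [12]. The directed graphs have at most $3^N$ vertices in total. We have thus proved the following.

*Proposition 4:* In $O(N^23^N)$ steps, the procedure finds a $k$-sufficient set of at most $\binom N{\min\{k,\lfloor N/2\rfloor\}}$ networks.

Taking $k=N$ answers the first question of [1]. We also obtain a criterion for the second: a set of networks attains $L_\cap$ if and only if the search fails for every maximal connection of its intersection hypergraph.

## IV. Distributions with Prescribed Markov Networks

For lower bounds we must control all the graphs $G_S$ at once. Geiger and Pearl [8] intersect independence models by a direct product, which enlarges the ranges of the variables. To keep the variables binary, we use a set $Z$ of selector variables instead.

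*Lemma 5:* Let $U$ be the disjoint union of $Y$ and $Z$. Let $Q_1,\dots,Q_r$ be distributions on $Y$, with $1\le r<2^{|Z|}$. There is a distribution on $U$ for which $i,j\in S$ are nonadjacent in $G_S$ if and only if $Z\subseteq S$, both $i$ and $j$ lie in $Y$, and every $Q_l$ satisfies $i\perp\!\!\!\perp j\mid (S\cap Y)-\{i,j\}$.

A *switch system* on $Y$ consists of a set of pairs of $Y$, called *switches*, and a list of *conditions* for each switch. A condition for the switch $e$ has a *scope* $R\subseteq Y-e$ and forbids some subsets of $R$. We impose one restriction on every condition:

$$e\cup R\text{ contains no switch other than }e.\tag{3}$$

Let $E\subseteq Y$ be a set of eliminated variables. The switch $e$ is *open at $E$* if $e\cap E=\emptyset$ and no condition of $e$ forbids the corresponding set $E\cap R$.

The *cost* of the system is the number of pairs of $Y$ that are not switches, plus the total number of forbidden subsets over all conditions.

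*Proposition 6:* Consider a switch system on $Y$ of cost $r$, where $1\le r<2^{|Z|}$. There is a distribution on $U=Y\cup Z$ with the following properties.

1) For $E\subseteq Y$, the nonadjacent pairs of $G_{U-E}$ are exactly the switches open at $E$.
2) If $E$ meets $Z$, then $G_{U-E}$ is complete.

Appendix B proves both statements. For such a distribution, Lemma 3 has a simple reading. A sequence excludes $\lambda$ exactly when each term, up to and including the first one in $\lambda$, forms a switch with a vertex of $\lambda$ that is open at the set of preceding terms.

## V. The Number of Bayesian Networks

We will construct many connections outside $L_\cap$, no two of which are excluded by the same sequence. Each of them then requires a network of its own. One construction covers $k=o(N)$, and another covers $k$ proportional to $N$.

### A. Connections of Low Order

*Proposition 7:* Let $k\ge3$ and $m=\lfloor (N-\lceil2\log_2N\rceil)/(2k)\rfloor\ge1$. Then $\beta(N,k)\ge m^k$.

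*Proof:* Let $Y$ consist of disjoint sets $W_1,\dots,W_k,W_1',\dots,W_k'$ of size $m$. Each $u\in W_l$ has its own mate $u'\in W'_l$. The switches are:

- $\{u,u'\}$ for $u\in W_1$, with no condition;
- $\{u,u'\}$ for $u\in W_l$ and $l\ge2$, with the condition $E\cap W'_{l-1}\ne\emptyset$, of scope $W'_{l-1}$;
- $\{u,v\}$ for $u\in W_1$ and $v\in W_2$, with the condition $E\cap W'_k\ne\emptyset$, of scope $W'_k$.

Restriction (3) holds; for the last type this uses $k\ge3$. Each switch has at most one forbidden subset, so the cost is less than $N^2$. The remaining $N-2km\ge2\log_2N$ variables can therefore serve as $Z$ in Proposition 6.

Consider the $m^k$ connections $\lambda=\{u_1,\dots,u_k\}$ with $u_l\in W_l$. A sequence beginning with $u'_1,\dots,u'_k,u_1$ excludes $\lambda$.

Conversely, let $\sigma$ exclude $\lambda$, and let $v$ be its first term in $\lambda$. The only switch inside $\lambda$ is $\{u_1,u_2\}$, so an element of $W'_k$ precedes $v$. That element needs an open switch, so an element of $W'_{k-1}$ precedes it, and so on down to $W_1'$.

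An element of $W'_l$ that precedes $v$ can only have its mate as a witness, so it is $u'_l$. Thus $u'_l$ is the first element of $W'_l$ in $\sigma$ for every $l$, and $\sigma$ determines $\lambda$. $\square$

### B. Connections of High Order

The mates in Proposition 7 take half of the variables of $Y$, which is too many for a bound near $2^N$. We now arrange the variables in blocks and let $\lambda$ choose a subset of each block. The unchosen vertices of one block act as mates for the chosen vertices of the next.

A small memory records the two most recent choices. An eliminated variable cannot be restored, so we store a value as the sum of the labels of the eliminated cells. This device comes from the write-once memories of Rivest and Shamir [15].

*Proposition 8:* Let $d,m,h$ be positive integers with $2h\le m$ and $\binom mh\ge d$, and put $n=2d$. If

$$N\ge n(m+3)+2m+2+3\log_2N\quad\text{and}\quad k\ge n(h+1)+2,\tag{4}$$

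then $\beta(N,k)\ge(d!)^2$.

*Proof:* The set $Y$ has the following disjoint parts:

- blocks $B_0,\dots,B_n$ of size $m$;
- a memory $V=V_0\cup V_1$, with $|V_0|=|V_1|=d$;
- a set $V'$ containing one mate $c'$ for each cell $c\in V$;
- two further vertices $f,f'$.

Write $V_i$ for $V_{i\bmod2}$. Label the cells by a map $\ell$ that is a bijection from each of $V_0$ and $V_1$ onto $\mathbb Z_d$. For an eliminated set $E$, put

$$\tau(E)=|E\cap V|,\qquad \rho_i(E)=\sum_{c\in E\cap V_i}\ell(c)\in\mathbb Z_d .$$

In each block $B_i$, choose distinct $h$-subsets $T_i(a)$ for $a\in\mathbb Z_d$. Choose also $h$-subsets $J_i(a)\subseteq B_i-T_i(a)$. For $1\le i\le n$ and $a,b\in\mathbb Z_d$, fix a perfect matching $M_i(a,b)$ between $J_{i-1}(a)$ and $T_i(b)$.

*The switches.* There are three types.

1) Each pair $e$ with one end in $B_{i-1}$ and the other in $B_i$ is a switch. It has one condition, of scope $V$: we require $\tau(E)=i$ and $e\in M_i(\rho_{i-1}(E),\rho_i(E))$.
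2) Each $\{c,c'\}$ is a switch. One condition, of scope $V-\{c\}$, requires $c\in V_{\tau(E)+1}$. For each $i=1,\dots,n-1$, another condition, of scope $(V-\{c\})\cup B_{i-1}$, requires $|E\cap B_{i-1}|=h$ whenever $\tau(E)=i$. Since $c\notin E$, the value $\tau(E)$ can be read from $V-\{c\}$.
3) The pair $\{f,f'\}$ is a switch. Its one condition, of scope $B_{n-1}$, is $|E\cap B_{n-1}|=h$.

No switch lies inside a block, and the only switch at a cell $c$ is $\{c,c'\}$. Hence (3) holds.

Each pair contributes at most $n2^{n+m}$ to the cost, which is therefore less than $N^32^{n+m}$. We have $|Y|=(n+1)m+2n+2$, so (4) leaves at least $n+m+3\log_2N$ variables for $Z$. Proposition 6 applies.

*The connections.* Let $(c_1,\dots,c_n)$ be any listing of $V$ with $c_i\in V_i$ for all $i$. There are $(d!)^2$ such listings. Put $a_{-1}=a_0=0$ and $a_i=a_{i-2}+\ell(c_i)$. Define

$$\lambda=\{f,f'\}\cup V'\cup\bigcup_{i=1}^nT_i(a_i),\qquad E_i=\{c_1,\dots,c_i\}\cup\bigcup_{j=0}^{i-1}J_j(a_j).$$

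The order of $\lambda$ is $n(h+1)+2\le k$. The sets $E_0=\emptyset,E_1,\dots,E_n$ are disjoint from $\lambda$. They satisfy $\tau(E_i)=i$, $\rho_i(E_i)=a_i$, and $\rho_{i-1}(E_i)=a_{i-1}$.

We need three facts, the first two for $1\le i\le n$.

(a) *The switches open at $E_{i-1}$ are the pairs $\{c,c'\}$ with $c\in V_i-E_{i-1}$.*

These are exactly the switches of type 2) that avoid $E_{i-1}$ and meet their conditions. A switch of type 1) can meet its condition only if $i\ge2$, and then it has an eliminated end in $J_{i-2}(a_{i-2})$. The switch of type 3) is closed because $E_{i-1}\cap B_{n-1}=\emptyset$.

(b) *Let $c\in V_i-E_{i-1}$ and $I\subsetneq J_{i-1}(a_{i-1})$. The switches open at $E_{i-1}\cup\{c\}\cup I$ are the pairs of $M_i(a_{i-1},a_{i-2}+\ell(c))$ that avoid $I$.*

Here $\tau=i$, $\rho_{i-1}=a_{i-1}$, and $\rho_i=a_{i-2}+\ell(c)$, which settles type 1). Type 2) is closed because $|I|<h$ if $i<n$, and because no cell remains if $i=n$. Type 3) is closed because fewer than $h$ vertices of $B_{n-1}$ are eliminated.

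(c) *The switch $\{f,f'\}$ is open at $E_n$*, since $E_n\cap B_{n-1}=J_{n-1}(a_{n-1})$.

By these facts and Lemma 3, $\lambda$ is excluded by any sequence that begins

$$c_1,\ J_0(a_0),\ c_2,\ J_1(a_1),\ \dots,\ c_n,\ J_{n-1}(a_{n-1}),\ f,$$

with each set listed in any order. The witness of $c_i$ is $c_i'$, the witnesses for $J_{i-1}(a_{i-1})$ lie in $T_i(a_i)$, and the witness of $f$ is $f'$.

*An excluding sequence determines the listing.* Suppose that $\sigma$ excludes $\lambda$. We show by induction that each $E_i$ is the set of terms of an initial segment of $\sigma$. This is clear for $E_0$. Assume it for $E_{i-1}$.

The next term needs a witness in $\lambda$. By (a), and since $V\cap\lambda=\emptyset$, this term is a cell $c\in V_i-E_{i-1}$.

Now apply (b) repeatedly. Since $J_{i-1}(a_{i-1})$ is disjoint from $\lambda$, the following $h$ terms are the elements of this set, and their witnesses are their partners in the matching. Therefore

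$$T_i(a_{i-2}+\ell(c))\subseteq\lambda\cap B_i=T_i(a_i).$$

The sets $T_i(a)$ are distinct and have equal size. Hence $\ell(c)=\ell(c_i)$ and $c=c_i$, which completes the induction.

The cells of $V$ thus occur in $\sigma$ in the order $c_1,\dots,c_n$. No sequence excludes the connections of two different listings. $\square$

### C. The Worst Case for Every Order

We can now show that the bound of Proposition 4 has the right growth.

*Theorem 9:* Let $2\le k\le N$. Every positive distribution on $\{0,1\}^N$ has a set of at most $\binom N{\min\{k,\lfloor N/2\rfloor\}}$ Bayesian networks whose intersection is contained in $L_{G_0}$ and agrees with $L_\cap$ up to order $k$. The least number that suffices for all distributions satisfies:

1) $\beta(N,2)=\lfloor N/2\rfloor$;
2) $\beta(N,k)=\Theta(N^k)$ for every fixed $k\ge3$;
3) $\beta(N,k)=\binom Nk^{1-o(1)}$ as $N\to\infty$, uniformly for $3\le k\le N/2$;
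4) $2^{N-o(N)}\le\beta(N,N)\le\binom N{\lfloor N/2\rfloor}$.

*Proof:* Proposition 4 gives the first assertion and the upper bounds. Part 1) is (2), and Proposition 7 gives part 2). Part 4) follows from part 3), since $\beta(N,k)$ is nondecreasing in $k$.

For part 3), by compactness it is enough to prove

$$\liminf\ \frac{\log\beta(N,k)}{\log\binom Nk}\ge1$$

along every sequence with $N\to\infty$ and $k/N\to\alpha\in[0,1/2]$.

If $\alpha=0$, Proposition 7 eventually gives $\beta(N,k)\ge(N/(3k))^k$. Also $\binom Nk\le(eN/k)^k$. The claim follows because $N/k\to\infty$.

If $\alpha>0$, then $\log_2\binom Nk\sim H(\alpha)N$, where $H$ is the binary entropy. Fix $0<\gamma<\alpha$. Let $m$ be the least integer with $\binom m{\lfloor\gamma m\rfloor}\ge N$, so that $m\sim\log_2N/H(\gamma)$. Put

$$h=\lfloor\gamma m\rfloor,\qquad d=\left\lfloor\frac N{2m+8}\right\rfloor,\qquad n=2d .$$

Then $N-n(m+3)\ge n$, and $n$ has order $N/\log N$. Moreover $n(h+1)+2\le\gamma N+o(N)$. Hence (4) holds for large $N$, and Proposition 8 gives

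$$\log_2\beta(N,k)\ge2\log_2(d!)\sim n\log_2N\sim H(\gamma)N .$$

Letting $\gamma$ tend to $\alpha$ finishes the proof. $\square$

### D. Questions to the Expert

Our procedure asks $O(N^22^N)$ questions. This is optimal up to a polynomial factor, already for order three.

*Theorem 10:* Consider a deterministic procedure that finds the connections of order three of $L_\cap$ by asking whether statements $A\perp\!\!\!\perp B\mid C$ hold. For all large $N$, it asks at least $2^N/(16N^2)-1$ questions on some distribution. This holds even if the Markov network is chordal and known in advance.

*Proof:* Take $|Z|=\lceil2\log_2N\rceil$ and $Y=\{a,b,c\}\cup W$. Let $P^0$ realize the system whose switches are the pairs $\{c,u\}$ with $u\in W$, without conditions.

For nonempty $K\subseteq W$, let $P^K$ realize the system with the additional switch $\{a,b\}$. For each $u\in W$, this switch has a condition of scope $\{u\}$, requiring that $u\in E$ if and only if $u\in K$.

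These systems satisfy (3) and have cost less than $N^2$. The distributions all have the same chordal Markov network, with cliques $U-\{c\}$ and $U-W$.

Under $P^0$ the set $\{a,b,c\}$ contains no switch, so it belongs to $L_\cap$. Under $P^K$ it is excluded by eliminating $K$ and then $a$.

Suppose that $A\perp\!\!\!\perp B\mid C$ receives different answers under $P^0$ and $P^K$. By (1), it holds under $P^K$, with one of $a,b$ in $A$ and the other in $B$. Then $a\perp\!\!\!\perp b\mid C$ holds under $P^K$, which forces $K=W-C$.

Each question therefore distinguishes $P^0$ from at most one $P^K$. On $P^0$ the procedure must ask at least $2^{|W|}-1\ge2^N/(16N^2)-1$ questions. $\square$

The same bound applies to the second question of [1]. With the join tree rooted at $U-\{c\}$, the procedure of [1] returns a single network, in which $c$ is the last variable. Under $P^0$ no complete set of $G_0$ is excluded, so this network attains $L_\cap=L_{G_0}$. Under $P^K$ it does not attain $L_\cap$, since the family of $c$ contains $\{a,b,c\}$.

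## VI. A Hypergraph Smaller than the Intersection Hypergraph

### A. Product Formulas

Let $\delta_S$, for $S\subseteq U$, be the standard basis of the real vector space with one coordinate for each subset of $U$. Let $\mathcal D$ be the linear span of the vectors

$$\delta_S-\delta_{S-\{i\}}-\delta_{S-\{j\}}+\delta_{S-\{i,j\}},\qquad i,j\text{ nonadjacent in }G_S.\tag{5}$$

These are the elementary imsets [17] of the independences of $P$.

We call any vector $\kappa\in\delta_U+\mathcal D$ a *product formula*. Its hypergraph is generated by the sets $S$ with $\kappa_S\neq0$. The *product hypergraph* $L_\Pi$ is the intersection of the hypergraphs of all product formulas.

Thus $\lambda\notin L_\Pi$ if and only if some $\kappa\in\delta_U+\mathcal D$ vanishes on every superset of $\lambda$. This is a system of linear equations, so $L_\Pi$ is computable from the graphs $G_S$ in $2^{O(N)}$ steps.

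*Theorem 11:* For every positive distribution, $L_\Pi$ is valid and

$$L_\Pi\subseteq L_\cap\subseteq L_{G_0}.$$

*Proof:* Let $Q$ satisfy the independences of $P$. The linear map $\delta_S\mapsto\ln Q_S$ sends every vector (5) to the zero function. Hence

$$Q=\prod_SQ_S^{\kappa_S}$$

for every product formula $\kappa$. The weights of $Q$ vanish outside the hypergraph of each $\kappa$, and therefore outside $L_\Pi$.

Now fix a sequence $\sigma$ and an index $r$. Let $u_1,\dots,u_t$ be the vertices of $S_r-\{v_r\}$ that are not in $F_r$. By (1), we have $v_r\perp\!\!\!\perp u_l\mid F_r\cup\{u_1,\dots,u_{l-1}\}$ for every $l$. The sum of the corresponding vectors (5) telescopes to

$$\delta_{S_r}-\delta_{S_r-\{v_r\}}-\delta_{F_r\cup\{v_r\}}+\delta_{F_r}\in\mathcal D .$$

Summing over $r$ shows that $\delta_\emptyset+\sum_r(\delta_{F_r\cup\{v_r\}}-\delta_{F_r})$ is a product formula. Its hypergraph is contained in $L_\sigma$. Thus $L_\Pi\subseteq L_\cap$, and Theorem 1 gives the other inclusion. $\square$

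To recognize when no further reduction is possible, call a nonempty set $A$ *solid* if it is complete in $G_S$ for every $S\supseteq A$. For ancestral graph models these are the parametrizing sets of [9].

*Lemma 12:* A valid hypergraph contains every nonempty subset of a solid set.

*Proof:* Let $A$ be solid, and put $Q=2^{-N}(1+s_A/2)$. Under $Q$, two variables $i,j$ are dependent given $S-\{i,j\}$ exactly when $\{i,j\}\subseteq A\subseteq S$. In that case they are also dependent under $P$. By (1), $Q$ satisfies all the independences of $P$. Finally,

$$\ln Q=\text{const}+\tfrac12(\ln3)\prod_{i\in A}(1-2x_i)$$

has a nonzero weight on every nonempty subset of $A$. $\square$

Suppose that $P$ has a perfect map, that is, an undirected graph or a directed acyclic graph whose separations are exactly the independences of $P$. Then the cliques, or respectively the families, of this map are solid. In that case $L_\Pi=L_\cap$ is the least valid hypergraph.

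### B. An Exponential Reduction

Without a perfect map, the two hypergraphs can be very far apart. We use the theorem of Dias da Silva and Hamidoune [5]: for a prime $p$ and $T\subseteq\mathbb Z_p$,

$$|\{u+v: u,v\in T,\ u\ne v\}|\ge\min\{p,\,2|T|-3\}.\tag{6}$$

*Theorem 13:* For infinitely many $N$ there is a positive distribution on $\{0,1\}^N$ with

$$|L_\cap|\ge2^{N-2}-1\qquad\text{and}\qquad|L_\Pi|\le N^5 .$$

For this distribution, $L_\Pi$ is the least valid hypergraph, and its connections have order at most $2\log_2N+3$.

*Proof:* Let $p\ge5$ be prime. Take $Y=\mathbb Z_p$, $|Z|=\lfloor2\log_2p\rfloor$, and $N=p+|Z|$.

Consider the sets $\{u,v,-u-v\}$ with $u\ne v$. They have two or three elements, and every pair of $Y$ lies in exactly one of them. One of these sets is $\{1,-2\}$, and we discard it. To each remaining set $A$ we assign the distribution $2^{-p}(1+s_A/2)$ on $Y$.

There are fewer than $p^2/2<2^{|Z|}$ such distributions, so Lemma 5 applies. In the resulting distribution, for $T\subseteq Y$, the vertices of $Z$ are adjacent to all others in $G_{T\cup Z}$. Two vertices $u,v\in T$ are adjacent if and only if

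$$-u-v\in T\quad\text{and}\quad\{u,v\}\ne\{1,-2\}.\tag{7}$$

In particular, $\{1,-2\}$ is the only nonadjacent pair of $G_0$. By Lemma 3, an excluded connection contains a witness for the first term of the sequence, so it contains $1$ or $-2$. The other $2^{N-2}-1$ connections belong to $L_\cap$.

To bound $L_\Pi$, start from $\delta_U$. Whenever a term $\delta_S$ occurs and $G_S$ has a nonadjacent pair $u,v$, replace it by

$$\delta_{S-\{u\}}+\delta_{S-\{v\}}-\delta_{S-\{u,v\}} .$$

The new sets are smaller and still contain $Z$. The process therefore ends with a product formula supported on sets $T\cup Z$ whose Markov networks are complete.

For such a set $T$, condition (7) shows that $T\neq Y$ and that all sums of two distinct elements of $T$ lie in $-T$. By (6), $2|T|-3\le|T|$, so $|T|\le3$.

Every connection of $L_\Pi$ thus has at most three elements outside $Z$. This gives the bound on the order, and $|L_\Pi|\le p^32^{|Z|}\le N^5$.

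Finally, adjacency in (7) persists when $T$ grows, so the sets of this product formula are solid. By Lemma 12, every valid hypergraph contains $L_\Pi$. $\square$

## VII. Conclusion

We have extended the containment theorem of [1] from order two to every order, with bounds that match up to lower-order terms in the exponent. Containment in the Markov network hypergraph takes at most $\operatorname{chor}(G_0)$ Bayesian networks, and this is sharp for every graph. Reproducing the intersection hypergraph up to order three can already take a cubic number of networks. Reproducing all of it takes $2^{N-o(N)}$ in the worst case.

We have also shown that Bayesian networks do not exhaust the information in the conditional independences. The product hypergraph is never larger than their intersection, and it can have polynomial size when the intersection retains about a quarter of all possible connections.

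Its computation takes exponential time. This cannot be avoided by a procedure that only questions the expert. In the proof of Theorem 10, the set $\{a,b,c\}$ is solid under $P^0$, so the same lower bound holds for finding any valid hypergraph contained in $L_\cap$.

Two problems remain. One is the size of the $o(N)$ term in part 4) of Theorem 9. The other is to characterize the distributions for which $L_\Pi$ is the least valid hypergraph. We have proved this for distributions with a perfect map and for those of Theorem 13, and we do not claim it in general.

## Appendix A: Sharpness of the Chordality Bound

We prove the second statement of Proposition 2.

*Proof:* Given $G$, take $P(\mathbf x)\propto\prod_{\{i,j\}\in G}\theta_{ij}^{x_ix_j}$, where the $\theta_{ij}$ are positive and algebraically independent over $\mathbb Q$. We claim that $i,j$ are adjacent in $G_S$ if and only if $G$ has a path between them whose inner vertices lie outside $S$.

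If there is no such path, then $S-\{i,j\}$ separates $i$ and $j$, and the factorization gives their independence.

If there is one, consider the $2\times2$ table of $i,j$ in the unnormalized marginal on $S$, with the other variables of $S$ equal to zero. Its determinant is an integer polynomial in the parameters. When all parameters off the path are set to one, the table is a positive multiple of the product of the matrices $\left(\begin{smallmatrix}1&1\\1&\theta_e\end{smallmatrix}\right)$ along the path. Its determinant is then a positive multiple of $\prod_e(\theta_e-1)$. The polynomial is thus nonzero, and it does not vanish at our parameters. This proves the claim, and in particular $G_0=G$.

For a sequence $\sigma$, let $\Gamma_\sigma$ be the undirected graph joining each vertex to its parents. If $v_s$ and $v_t$ are parents of $v_r$, with $r<s<t$, then $G$ has a path between them with inner vertices in $\{v_1,\dots,v_r\}$. By the claim, $v_t$ is a parent of $v_s$.

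Hence $\sigma$ is a perfect elimination ordering of $\Gamma_\sigma$. This graph is chordal, and its edges are exactly the pairs in $L_\sigma$. A 2-sufficient set therefore expresses $G$ as an intersection of chordal graphs, one for each network. So $\beta_2(P)\ge\operatorname{chor}(G)$. $\square$

## Appendix B: Construction of the Distributions

We begin with Lemma 5.

*Proof:* For each nonzero configuration $\mathbf z$ of $Z$, let $\Phi(\cdot,\mathbf z)$ be one of the $Q_l$, using each of them at least once. For $\mathbf z=\mathbf 0$, put

$$\Phi(\mathbf y,\mathbf 0)=t^{\,1-|\mathbf y|},$$

where $|\mathbf y|$ is the number of ones in $\mathbf y$. Choose $t>4^N/\varepsilon$, where $\varepsilon$ is the least value taken by any $Q_l$. Let $P$ be proportional to $\Phi$.

Suppose first that $Z\subseteq S$ and $i,j\in Y$. The independence of $i$ and $j$ given $S-\{i,j\}$ holds exactly when it holds for each value of $\mathbf z$. For $\mathbf z=\mathbf 0$ the variables of $Y$ are mutually independent. The other values give the condition stated in the lemma.

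In every other case we show that $i,j$ are adjacent. Let $\Phi_{ab}$ be the sum of $\Phi$ over the configurations with $x_i=a$, $x_j=b$, and all other variables of $S$ equal to zero.

The zero configuration gives $\Phi_{00}\ge t$. Every nonzero configuration has $\Phi\le1$, so $\Phi_{01},\Phi_{10}\le2^N$. The sum $\Phi_{11}$ includes a configuration with $\mathbf z\ne\mathbf 0$, because either $\{i,j\}$ meets $Z$ or some variable of $Z$ lies outside $S$. Thus $\Phi_{11}\ge\varepsilon$, and

$$\Phi_{00}\Phi_{11}\ge t\varepsilon>4^N\ge\Phi_{01}\Phi_{10}.$$

So $i$ and $j$ are dependent given $S-\{i,j\}$. $\square$

We turn to Proposition 6. Each forbidden subset will be enforced by a dependence carried along a single path, an idea from the completeness proof for d-separation [8].

*Proof:* Let $e=\{i,j\}$, let $R\subseteq Y-e$, and let $B=\{b_1,\dots,b_t\}\subseteq R$, possibly empty. Put $A=R-B$ and $b_0=i$. Define

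$$Q_{e,R,B}=2^{-|Y|}\Big(1+\tfrac12s_{b_t}s_js_A\Big)\prod_{l=1}^t\Big(1+\tfrac12s_{b_{l-1}}s_{b_l}\Big).$$

This function is positive. Summing successively over $j,b_t,\dots,b_1$ shows that it is a distribution on $Y$.

We claim that, for $E\subseteq Y-e$, the variables $i,j$ are dependent given $Y-E-e$ if and only if $E\cap R=B$. There are three cases.

- If $E$ meets $A$, summing over a variable of $E\cap A$ removes the only factor that contains $j$. The marginal does not depend on $x_j$, and the independence holds.
- If some $b_l$ with $l\ge1$ is not in $E$, the factors split into two groups that share only $b_l$. One group contains $i$ and the other contains $j$. Summation over $E$ preserves this splitting, and the independence holds.
- If $E\cap R=B$, use $\frac12\sum_{s=\pm1}(1+\xi s)(1+\eta s)=1+\xi\eta$ to sum over $b_1,\dots,b_t$. The marginal is proportional to $1+2^{-t-1}s_is_js_A$, so $i$ and $j$ are dependent.

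Under $Q_{e,R,B}$, every variable outside $e\cup R$ is independent of all the others jointly. Hence a pair not contained in $e\cup R$ is independent given any set of other variables.

Now take $Q_{e,R,B}$ for every switch $e$, every condition of $e$ with scope $R$, and every subset $B$ that the condition forbids. Take also $Q_{e,\emptyset,\emptyset}$ for every pair $e$ that is not a switch. The number of these distributions is the cost of the system.

A pair that is not a switch is always dependent under its own distribution. By (3), a switch can be dependent only under the distributions built for it. By the claim, a switch disjoint from $E$ is dependent under one of those exactly when one of its conditions fails at $E$. Lemma 5 now gives the required distribution. $\square$

## References

[1] F. X. Albizuri, A. d'Anjou, M. Graña, and P. Larrañaga, "Structure of the high-order Boltzmann machine from independence maps," *IEEE Trans. Neural Networks*, vol. 8, no. 6, pp. 1351–1358, 1997.

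[2] B. Andrews, G. F. Cooper, T. S. Richardson, and P. Spirtes, "The m-connecting imset and factorization for ADMG models," preprint, 2022.

[3] A. Chaniotis, B. Miraftab, and S. Spirkl, "Graphs of bounded chordality," *Electron. J. Combin.*, vol. 32, no. 4, P4.7, 2025.

[4] M. B. Cozzens and F. S. Roberts, "On dimensional properties of graphs," *Graphs Combin.*, vol. 5, pp. 29–46, 1989.

[5] J. A. Dias da Silva and Y. O. Hamidoune, "Cyclic spaces for Grassmann derivatives and additive theory," *Bull. London Math. Soc.*, vol. 26, pp. 140–146, 1994.

[6] R. J. Evans and T. S. Richardson, "Marginal log-linear parameters for graphical Markov models," *J. Roy. Statist. Soc. B*, vol. 75, pp. 743–768, 2013. Numbering as in arXiv:1105.6075.

[7] D. Geiger, A. Paz, and J. Pearl, "On testing whether an embedded Bayesian network represents a probability model," in *Proc. 10th Conf. Uncertainty in Artificial Intelligence*, 1994.

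[8] D. Geiger and J. Pearl, "On the logic of causal models," in *Proc. 4th Workshop Uncertainty in Artificial Intelligence*, 1988.

[9] Z. Hu and R. J. Evans, "Towards standard imsets for maximal ancestral graphs," arXiv:2208.10436, 2022.

[10] M. Koivisto and K. Sood, "Exact Bayesian structure discovery in Bayesian networks," *J. Mach. Learn. Res.*, vol. 5, pp. 549–573, 2004.

[11] S. L. Lauritzen, *Graphical Models*. Oxford, U.K.: Clarendon, 1996.

[12] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory*, vol. 1, p. 299, 1966.

[13] T. A. McKee and E. R. Scheinerman, "On the chordality of a graph," *J. Graph Theory*, vol. 17, pp. 221–232, 1993.

[14] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. San Mateo, CA: Morgan Kaufmann, 1988.

[15] R. L. Rivest and A. Shamir, "How to reuse a 'write-once' memory," *Inform. Control*, vol. 55, pp. 1–19, 1982.

[16] T. J. Sejnowski, "Higher-order Boltzmann machines," in *Neural Networks for Computing*, AIP Conf. Proc. 151, 1986, pp. 398–403.

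[17] M. Studený, *Probabilistic Conditional Independence Structures*. London, U.K.: Springer, 2005.

[18] T. S. Verma, "Some mathematical properties of dependency models," Cognitive Syst. Lab., Univ. California, Los Angeles, Tech. Rep. R-103, 1987.
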